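# A quasi-polynomial approximation scheme for joint chance constraints with sparse Lipschitz rows and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint chance constrained problems whose data are convex in the decision and Lipschitz in a Gaussian vector, and in which each random inequality involves a bounded number of variables. No convexity in the random vector is required, so the class contains all right-hand sides that are Lipschitz functions of Gaussian noise. Fix a risk level $\varepsilon\le 1/2$ and an accuracy $\delta>0$. For polynomially bounded sensitivity to the decision, we give a randomized method that solves quasi-polynomially many convex programs. Its output is feasible, and costs no more than any decision that stays feasible when each inequality is tightened by $\delta$ times its Lipschitz constant. For problem size $N$ the number of programs is $\exp((\log N)^{\tilde O(1/\delta^2)})$. Under the randomized exponential time hypothesis, time $\exp((\log N)^{\Omega(1/\delta^2)})$ is necessary for small $\delta$. As an application, we obtain an additive approximation scheme for the global optimum of a pressure design problem on passive single-entry gas networks, with or without cycles.

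**Keywords:** Chance constrained programming; Global optimization; Approximation schemes; Gaussian concentration; Gas networks.

**AMS classification:** 90C15, 90C26, 90C60.

## 1 Introduction

A joint chance constraint asks that a whole system of random inequalities hold with probability at least $1-\varepsilon$. In engineering models the primary uncertainty is often Gaussian, but it reaches the inequalities through a nonlinear physical law. The problem is then nonconvex in general, even if every scenario gives a linear program.

Our starting point is the work of Adam, Branda, Heitsch and Henrion [2]. They reduce the design of a gas network to
$$\text{minimize } c^\top p\quad\text{subject to}\quad \mathbb P\big(p_k^2\ge \nu_k,\ k=0,\dots,n\big)\ge 1-\varepsilon ,$$
where each $\nu_k$ is a maximum of differences of convex quadratic functions of Gaussian loads. Their theory concerns local minima of a relaxed scenario problem, and the methods they compare end at designs of different cost. This raises the question whether the global optimum of such a problem can be approached without exponential effort when the numbers of variables, inequalities and random inputs all grow.

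We first recall what is known. Prékopa's theorem [25] gives a convex feasible set for a log-concave distribution and inequalities that are jointly convex in the decision and the random vector. The functions $\nu_k$ need not be convex. Results on eventual convexity [11, 28] require special structure and a sufficiently high probability level.

Convex inner approximations, in particular by conditional value at risk (CVaR) [21, 27], need convexity only in the decision; see [8] for a recent refinement. The CVaR approximation loses a fixed safety margin even for one linear inequality. At the level $\varepsilon=0.15$ used in [2], the loss is about $0.52$ standard deviations.

Sample approximation [17] removes this loss, but the sampled problem is NP-hard already for a random right-hand side [18]. Exact methods such as [16] rely on branching. Smoothing and difference-of-convex methods [15, 23] aim at stationary points. For nonlinear networks there are also the spheric-radial decomposition [10] and approximations by semidefinite programming [29]. We know of no earlier subexponential method that reaches an arbitrary fixed accuracy for the class considered here.

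This paper makes the following contributions.

- We give a quasi-polynomial approximation scheme (Theorem 1). It assumes Gaussian noise, convexity in the decision, Lipschitz continuity and few variables per inequality. Accuracy is measured by a safety margin in units of the Lipschitz constants.
- The scheme rests on a structural result (Theorem 3). At fixed accuracy, the maximum of all the constraint functions can be reconstructed from polylogarithmically many of them.
- Under the randomized exponential time hypothesis, no polynomial scheme exists, and the power of $\log N$ in our bound is optimal up to a factor $O(\log^2(1/\delta))$ (Theorem 2). Without the bound on the variables per inequality, the task is NP-hard (Proposition 1).
- We approximate the global optimum of the gas design problem within any fixed fraction of an explicit pressure fluctuation scale, on every connected passive network with one entry (Theorem 4).

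These are complexity results. The exponents are large, and we do not propose the scheme as a practical substitute for local solvers.

The structural result closest to ours is the sparsification of suprema of Gaussian processes [9, 20]. It treats linear functions, with an error proportional to the expected supremum. For $K$ normalized functions, that supremum can be of order $\sqrt{\log K}$. We need nonlinear functions and an error that does not grow with $K$.

Several of our tools are known. They are low-degree Hermite regression [14], exponential perturbations [12, 19], exhaustive guessing on a small sample [3] and integrated chance constraints [13]. The new step is a regression on tightly clustered scenarios, for which all labels can be guessed cheaply. The lower bound uses a reduction of subexponential size, in the spirit of [1], from norm maximization [7]. It exploits the abundance of Lipschitz functions on Gaussian space, which is quantified in [5].

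Section 2 states the problem and the main results. Section 3 describes and analyzes the method, and Section 4 treats gas networks. The two longer proofs are in the Appendix.

## 2 Methodology and main results

We consider the problem
$$\begin{aligned}&\underset{x\in X}{\text{minimize}}\ f(x)\\ &\text{subject to } \mathbb P\big(g_1(x,\xi)\le0,\dots,g_K(x,\xi)\le 0\big)\ge1-\varepsilon\end{aligned}\tag{1}$$
and put $G=\max_k g_k$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The standard normal distribution function is $\Psi$, and $z_\varepsilon=\Psi^{-1}(1-\varepsilon)$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Problem class and accuracy

**Assumption 1.** The data satisfy the following conditions.

- The vector $\xi$ is standard Gaussian in $\mathbb R^d$.
- The set $X\subset[0,1]^n$ is closed and convex, $f$ is convex and continuous, and each $g_k:[0,1]^n\times\mathbb R^d\to\mathbb R$ is convex in $x$.
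- We know numbers $M,s\ge1$ and sets $J_k\subset\{1,\dots,n\}$ of size at most $s$ such that
$$|g_k(x,\xi)-g_k(x',\xi')|\le M\|x_{J_k}-x'_{J_k}\|_\infty+|\xi-\xi'|.$$

Thus $g_k$ depends on $x$ only through $x_{J_k}$, while $f$ and $X$ may couple all variables. The unit Lipschitz constant in $\xi$ is a normalization, since each inequality may be divided by its own constant. Means, covariances and Lipschitz transformations of the noise can be absorbed in $g_k$.

The main example is the system $\nu_k(\xi)\le y_k(x)$ with Lipschitz $\nu_k$ and continuous concave $y_k$. Adding variables $t_k\le y_k(x)$ to the description of $X$ and rescaling gives $s=1$.

We compare our solution with the best decision that has a safety margin $\delta$:
$$v(\delta):=\min\{f(x):\ x\in X,\ \mathbb P(G(x,\xi)\le-\delta)\ge1-\varepsilon\}.\tag{2}$$
The feasible set in (2) is compact, and $v(\delta)=\infty$ if it is empty. The optimal value of (1) is $v(0)$. The next lemma converts a margin into probability.

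**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz with $\mathbb P(F(\xi)>0)\le\varepsilon\le1/2$. Then $\mathbb P(F(\xi)>t)\le1-\Psi(z_\varepsilon+t)$ for $t\ge0$. For $t\le1$ this is at most $\varepsilon(1-t/2)$.*

*Proof.* The first claim is the Gaussian isoperimetric inequality [6, Chapter 10]. On $[0,\infty)$ the hazard rate $\Psi'/(1-\Psi)$ is at least $\sqrt{2/\pi}$. Hence the bound is at most $\varepsilon e^{-t\sqrt{2/\pi}}$, which is at most $\varepsilon(1-t/2)$ for $t\le 1$. □

Integrating the first bound shows that the CVaR approximation of (1) has optimal value at most $v(\delta)$ for $\delta=\Psi'(z_\varepsilon)/\varepsilon-z_\varepsilon$. One linear inequality shows that it needs this margin, which is the number $0.52$ mentioned above. We are interested in arbitrarily small margins.

### 2.2 Upper and lower bounds

For $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$ define
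$$\Lambda:=\frac{\log(3KdM)}{\varepsilon\delta},\qquad R:=\frac1{\delta^2}\log^2\frac2{\varepsilon\delta}.$$
In the upper bound, a real arithmetic operation, a Gaussian draw and an evaluation of $g_k$ each count as one operation.

**Theorem 1.** *Let Assumption 1 hold, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. Algorithm 3.1 solves at most*
$$\exp\big(s\Lambda^{CR}\big)$$
*convex programs of the form (7), each with $n$ variables and at most $n\Lambda^C$ scenarios. It performs at most $n\exp(s\Lambda^{CR})$ further operations. With probability at least $4/5$, both of the following hold.*

1. *If a point $\hat x$ is returned, it is feasible for (1).*
2. *If $v(\delta)<\infty$, a point is returned and $f(\hat x)\le v(\delta)$.*

For fixed $\varepsilon$ and $\delta$, the number of programs is quasi-polynomial in $KdM$ whenever $s$ is bounded, or even polylogarithmic in $KdM$. It does not depend on $n$. The programs are linear if $X$ is a polytope and $f$ and all $g_k$ are affine in $x$.

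The lower bound concerns explicit instances. An *elementary instance* consists of a rational polytope $X\subset[0,1]^n$ and functions
$$g_k(x,\xi)=\tfrac12\big(\min\{\xi_0-q,0\}-|\xi'-z_k|\big)-y_k(x),\qquad \xi=(\xi_0,\xi').\tag{3}$$
Here $q$ and the points $z_k$ are rational, and each $y_k$ is a rational affine function of one variable with slope in $[0,1]$. With $f=0$, Assumption 1 holds for $s=M=1$.

The *gap problem* is to distinguish $v(\delta)<\infty$ from $v(0)=\infty$. Every method with the two guarantees of Theorem 1 solves it. The randomized exponential time hypothesis states that bounded-error algorithms for 3-SAT need time exponential in the number of variables.

**Theorem 2.** *Assume the randomized exponential time hypothesis. There is an absolute constant $c>0$ with the following property. For any fixed $\varepsilon\in(0,1/2]$ and $\delta\in(0,c\varepsilon]$, no bounded-error randomized algorithm solves the gap problem on elementary instances of bit length $N$ in time*
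$$\exp\big((\log N)^{c/\delta^2}\big).$$
*In particular, none solves it in polynomial time.*

In this range of $\delta$ we have $R=O(\delta^{-2}\log^2(1/\delta))$. The two exponents therefore differ by a factor $O(\log^2(1/\delta))$. A restriction on $s$ is also needed.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for fixed $\varepsilon\in(0,1/2]$ and $\delta\in(0,c\varepsilon]$, the gap problem is NP-hard under Assumption 1 with $K=1$, $s=n$ and $M$ polynomial in $n$.*

Both lower bounds are proved in Appendix B.

## 3 Solution method

If we knew which realizations of $\xi$ an optimal decision serves, the remaining problem would be convex. We construct a short list of polynomials such that a sublevel set of one of them nearly describes these realizations.

### 3.1 Candidate generation from clustered scenarios

Write $[t]=\max\{-1,\min\{1,t\}\}$. The function $[G(x,\cdot)]$ is close to a polynomial of bounded degree, which could be fitted from its values on a sample. Since $x$ is unknown, these values have to be guessed. An independent sample of the required size has too many possible labelings.

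We use instead a few tight clusters with many points each. The size of the clusters removes the part of the estimation error that depends on $d$. Their tightness ensures that, after a small perturbation, only a few inequalities attain the maximum in a typical cluster. It is enough to guess these inequalities.

Set
$$\begin{gathered}\sigma=\frac\delta8,\qquad \kappa=\frac{\varepsilon\sigma}8,\qquad \beta=\Big(\frac{\kappa\sigma}{20}\Big)^2,\qquad \zeta=\frac{\sigma\sqrt\beta}9,\qquad \lambda=\frac{\log(50K)}\sigma,\\ \theta=\frac{\sigma}{\sqrt{8\log(4/\beta)}},\qquad r=\Big\lceil\frac2{\theta^2}\log\frac1\zeta\Big\rceil,\qquad D=\binom{d+r}r.\end{gathered}$$
Let $\tau$ be the largest number in $\{2^{-1},2^{-2},\dots\}$ for which
$$8\lambda^2\tau^2\log(100KmD)\le1,\qquad\text{where } m=\lceil100\,\tau^{-2r}\zeta^{-2}\rceil,\tag{4}$$
and put $\eta=\zeta\tau^r/(50\sqrt D)$.

Draw independent standard Gaussian vectors $a_i,b_{ij}\in\mathbb R^d$ and form $m$ clusters of $D$ points,
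$$z_{ij}=\sqrt{1-\tau^2}\,a_i+\tau b_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,D.\tag{5}$$
Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$. Exactly $D$ of them have degree $|\alpha|\le r$. To an array of labels $y=(y_{ij})$ we assign the polynomial
$$\pi_y:=\sum_{|\alpha|\le r}\Big(\frac{\cos\theta}\tau\Big)^{|\alpha|}\Big(\frac1{mD}\sum_{i,j}y_{ij}H_\alpha(b_{ij})\Big)H_\alpha.\tag{6}$$

A *guess* is a sequence of $140m$ triples $(k,u,e)$, with repetitions allowed. Here $k\in\{1,\dots,K\}$, the coordinates of $u\in[0,1]^{J_k}$ are multiples of $\eta/(2M)$, and $e\in[0,\sigma]$ is a multiple of $\eta/2$. A guess defines the labels
$$y_{ij}=\Big[\max_{(k,u,e)}\big(g_k(u,z_{ij})+e\big)\Big],$$
where the maximum runs over its triples. Let $\mathscr L$ be the list of the polynomials $\pi_y$ obtained from all guesses.

**Theorem 3.** *Under Assumption 1, the list $\mathscr L$ has at most $\exp(s\Lambda^{CR})$ entries and can be computed in $\exp(s\Lambda^{CR})$ operations. For each fixed $x\in[0,1]^n$, with probability at least $0.9$ over (5), it contains a polynomial $\pi$ with*
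$$\mathbb P_\xi\big(\,\big|[G(x,\xi)]-\pi(\xi)\big|>2\sigma\big)\le\beta.$$

The proof, which uses no convexity, is in Appendix A.

### 3.2 Algorithm summary and convergence analysis

Draw $S=\lceil\kappa^{-2}(n\log(2M/\sigma)+3)\rceil$ independent scenarios $\xi_1,\dots,\xi_S$, independent of (5). For $I\subset\{1,\dots,S\}$ consider the convex program
$$\begin{aligned}&\underset{x\in X}{\text{minimize}}\ f(x)\\ &\text{subject to } \frac1S\sum_{i\in I}\big(G(x,\xi_i)+2\sigma\big)_+\le\kappa\sigma.\end{aligned}\tag{7}$$

**Algorithm 3.1** for problem (1)

1. Draw the clusters (5) and compute $\mathscr L$.
2. Draw the scenarios $\xi_1,\dots,\xi_S$.
3. For each $\pi\in\mathscr L$, set $I=\{i:\pi(\xi_i)\le-5\sigma\}$. If $|I|\ge(1-\varepsilon+2\kappa)S$, solve (7).
4. Return the cheapest solution found, if there is one.

*Proof of Theorem 1.* The bounds on the work follow from Theorem 3 and $S\le n\Lambda^C$.

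*Feasibility.* Choose a grid of at most $(2M/\sigma)^n$ points of $[0,1]^n$ such that every point of the cube is within $\sigma/(2M)$ of the grid in the maximum norm. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-6}$ every grid point $x'$ satisfies
$$\mathbb P\big(G(x',\xi)\le-\sigma/2\big)\ge\tfrac1S\big|\{i:G(x',\xi_i)\le-\sigma/2\}\big|-\kappa.\tag{8}$$
Suppose that (8) holds, and let $x$ be feasible for a program solved in step 3. At most $\kappa S$ indices $i\in I$ have $G(x,\xi_i)>-\sigma$. Hence $G(x,\xi_i)\le-\sigma$ for at least $(1-\varepsilon+\kappa)S$ indices.

For the grid point $x'$ nearest to $x$ we have $|G(x,\cdot)-G(x',\cdot)|\le\sigma/2$. Therefore (8) gives
$$\mathbb P(G(x,\xi)\le0)\ge\mathbb P(G(x',\xi)\le-\sigma/2)\ge1-\varepsilon.$$

*Optimality.* Let $x^*$ solve (2), and write $G^*=G(x^*,\cdot)$. Recall that $\delta=8\sigma$. Lemma 1, applied to $G^*+\delta$, yields
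$$\mathbb P(G^*\le-7\sigma)\ge1-\varepsilon+4\kappa,\qquad \mathbb E(G^*+2\sigma)_+^2\le1.\tag{9}$$
The second bound holds because $\mathbb P(G^*+2\sigma>t)\le1-\Psi(t)$ for $t\ge0$.

With probability at least $0.9$, the list contains a polynomial $\pi$ as in Theorem 3 for $x^*$. Condition on such a list and fix $\pi$. Put
$$A=\{\pi\le-5\sigma\},\qquad \mathcal E=\{|[G^*]-\pi|>2\sigma\}.$$
Outside $\mathcal E$, the inequality $G^*\le-7\sigma$ implies membership in $A$, and membership in $A$ implies $G^*\le-3\sigma$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb P(A)\ge1-\varepsilon+3\kappa,\qquad \mathbb E\big((G^*+2\sigma)_+\mathbf 1_A\big)\le\sqrt{\mathbb P(\mathcal E)}\le\frac{\kappa\sigma}{20}.$$
By Hoeffding's inequality, the set $I=\{i:\xi_i\in A\}$ passes the test in step 3 with probability at least $1-e^{-6}$. By Markov's inequality, $x^*$ is feasible for the corresponding program (7) with probability at least $0.95$. When both happen, the returned point costs at most $f(x^*)=v(\delta)$.

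The total probability of failure is at most $0.1+0.05+2e^{-6}<1/5$. □

Convexity served only to make (7) tractable. For a closed set $X$ with integer restrictions, the same proof reduces (1) to the same number of mixed-integer programs, none of which has binary variables for the scenarios.

## 4 Application to gas network design problem

We use the stationary model of [2, 10], and we allow cycles. The data are:

- a connected graph with entry node $0$ and exit nodes $1,\dots,n$;
- pressure drop coefficients $\Phi_e>0$ for the pipes;
- lower pressure bounds $p_k^{min}>0$ and costs $c_k>0$ for $k=0,\dots,n$;
- Gaussian exit loads $b(\xi)=\mu+\Sigma^{1/2}\xi$, with $\Sigma\ne0$.

Orient the pipes arbitrarily. For a load vector $b$, the flows $q_e$ have net inflow $b_k$ at each exit $k$. The losses $h_k$ of squared pressure satisfy
$$h_0=0,\qquad h_l-h_k=\Phi_eq_e|q_e|\quad\text{for } e=(k,l).$$
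These are the optimality conditions for minimizing $\frac13\sum_e\Phi_e|q_e|^3$ under flow balance, so $q$ and $h$ exist and are unique.

The load can be served under upper pressure bounds $p_k\ge0$ if some number $t$ satisfies $(p_k^{min})^2\le t-h_k\le p_k^2$ for all $k$. Equivalently,
$$p_k\ge P_k(b):=\Big(\max_l\big((p_l^{min})^2+h_l(b)\big)-h_k(b)\Big)^{1/2},\qquad k=0,\dots,n.$$
On a tree with nonnegative loads, $P_k^2$ is the function $\nu_k$ of [2]. The design problem is
$$\underset{p}{\text{minimize}}\ c^\top p\quad\text{subject to}\quad\mathbb P\big(P_k(b(\xi))\le p_k,\ k=0,\dots,n\big)\ge1-\varepsilon.\tag{10}$$

Put $\gamma=\varepsilon\delta/16$. We call positive numbers $L_0,\dots,L_n$ *admissible* if we can evaluate $L_k$-Lipschitz functions $\tilde P_k$ such that, with probability at least $1-\gamma$, we have $\tilde P_k(\xi)=P_k(b(\xi))$ for all $k$. Such numbers always exist.

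**Lemma 2.** *Let $W_k$ be the largest distance from node $k$ to another node when pipe $e$ has length $\Phi_e$. Put*
$$\omega=\Big(\sum_{k,l}|\Sigma_{kl}|\Big)^{1/2},\qquad Q=\sum_k(\mu_k^2+\Sigma_{kk})^{1/2}+\omega\sqrt{2\log(1/\gamma)}.$$
*Then the numbers $L_k=\omega QW_k/p_k^{min}$ are admissible.*

*Proof.* Let $(q,h)$ and $(q',h')$ belong to loads $b$ and $b'$. Orient every pipe with $q_e\ne q'_e$ along the flow $q-q'$. Since $t\mapsto t|t|$ is strictly increasing, $h-h'$ strictly increases along these pipes. The flow $q-q'$ is therefore acyclic, and it decomposes into paths of total value at most $\|b-b'\|_1$. Hence $|q_e-q'_e|\le\|b-b'\|_1$. Taking $b'=0$ gives $|q_e|\le\|b\|_1$.

Let $\|b\|_1,\|b'\|_1\le Q$. Summation along a shortest path gives
$$|(h_l-h_k)-(h'_l-h'_k)|\le2QW_k\|b-b'\|_1.$$
Since $P_k\ge p_k^{min}$, we get $|P_k(b)-P_k(b')|\le QW_k\|b-b'\|_1/p_k^{min}$.

Finally, $\|b(\xi)-b(\xi')\|_1\le\omega|\xi-\xi'|$. By the concentration inequality (11) below, the closed convex set $\Omega=\{\xi:\|b(\xi)\|_1\le Q\}$ has probability at least $1-\gamma$. Let $\tilde P_k$ be the composition of $P_k\circ b$ with the Euclidean projection onto $\Omega$. It is $L_k$-Lipschitz and can be evaluated by solving two convex programs. □

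For nonnegatively correlated loads, $\omega$ is the standard deviation of the total load. Any smaller admissible constants improve the following bound.

**Theorem 4.** *Let $\varepsilon\in(0,1/3]$ and $\delta\in(0,1]$, let $L=(L_0,\dots,L_n)$ be admissible, and let $p^*$ be a global solution of (10). With probability at least $4/5$, one can compute a feasible point $\hat p$ of (10) with*
$$c^\top\hat p\le c^\top p^*+\delta\,c^\top L.$$
*The number of linear programs, evaluations of $\tilde P_k$ and further operations is at most $\exp\big((\log(3n)/(\varepsilon\delta))^{CR}\big)$. Each program has dimensions polynomial in $n/(\varepsilon\delta)$.*

*Proof.* Let $V(p)$ be the probability that $\tilde P_k(\xi)>p_k$ for some $k$. Then $V(p^*)\le\varepsilon+\gamma\le1/2$. Lemma 1, applied to $\max_k(\tilde P_k-p_k^*)/L_k$, gives
$$V(p^*+\delta L/2)\le(\varepsilon+\gamma)(1-\delta/4)\le\varepsilon-3\gamma.$$
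Put $\rho=\sqrt{n/\gamma}$, so that $\mathbb P(|\xi|>\rho)\le\gamma$. We have $p^*\ge\tilde P(0)-\rho L$, because otherwise $V(p^*)\ge1-\gamma$. The componentwise minimum
$$p'=\min\{p^*+\delta L/2,\ \tilde P(0)+\rho L\}$$
satisfies $V(p')\le\varepsilon-2\gamma$.

Apply Theorem 1 to $g_k=(\tilde P_k(\xi)-p_k)/L_k$ on the box $\tilde P(0)-\rho L\le p\le\tilde P(0)+(\rho+1)L$, with risk level $\varepsilon-\gamma$ and margin $\delta/2$. After rescaling the box, we have $s=1$, $M=2\rho+1$, $K=n+1$ and $d=n$. The point $p'+\delta L/2$ is feasible for the corresponding problem (2) and costs at most $c^\top p^*+\delta c^\top L$. The output satisfies $V(\hat p)\le\varepsilon-\gamma$, so it is feasible for (10). □

## Conclusions

Under Assumption 1 with few variables per inequality, Gaussian concentration can replace log-concavity in the approximate global solution of joint chance constrained problems. The price is quasi-polynomial work at fixed accuracy, and under the randomized exponential time hypothesis this price cannot be avoided.

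Our accuracy is measured in units of Lipschitz constants, which may exceed the standard deviations of the constraint functions. The hard instances of Theorem 2 are not gas networks, so a polynomial scheme for (10) remains possible. It is also open whether the factor $\log^2(1/\delta)$ in the exponent can be removed.

## A Proof of Theorem 3

We use two standard facts [6, Chapter 5], [22, Chapter 11]. For a $1$-Lipschitz function $F$ and $t\ge0$,
$$\mathbb P\big(F(\xi)-\mathbb EF(\xi)>t\big)\le e^{-t^2/2}.\tag{11}$$
For jointly Gaussian standard vectors $z,b$ with cross-covariance $\tau$ times the identity,
$$\mathbb E\big(H_\alpha(b)\mid z\big)=\tau^{|\alpha|}H_\alpha(z).\tag{12}$$

Write $\hat F(\alpha)=\mathbb E(F(\xi)H_\alpha(\xi))$, and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. Define
$$TF(\xi)=\mathbb E_bF(\xi\cos\theta+b\sin\theta),$$
where $b$ is an independent standard Gaussian vector. By (12), $TF=\sum_\alpha(\cos\theta)^{|\alpha|}\hat F(\alpha)H_\alpha$.

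**Lemma 3.** *If $F$ is $1$-Lipschitz, then $\mathbb P(|TF-F|>\sigma/2)\le\beta/2$.*

*Proof.* This is the rotation argument of Maurey and Pisier [24]. By mollification we may assume that $F$ is smooth. Let $\xi_t=\xi\cos t+b\sin t$. For each $t$, the vectors $\xi_t$ and $\dot\xi_t$ are independent and standard Gaussian. Two applications of Jensen's inequality give, for real $w$,
$$\mathbb Ee^{w(TF-F)}\le\mathbb Ee^{w(F(\xi_\theta)-F(\xi_0))}\le\frac1\theta\int_0^\theta\mathbb Ee^{w\theta\nabla F(\xi_t)^\top\dot\xi_t}\,dt\le e^{w^2\theta^2/2}.$$
The probability is therefore at most $2e^{-\sigma^2/(8\theta^2)}=\beta/2$. □

The next lemma is a known property of exponential perturbations; compare [12, 19].

**Lemma 4.** *Let $t_1,\dots,t_K$ be real numbers, and let $E_1,\dots,E_K$ be independent exponential variables with rate $\lambda$. The expected number of indices $k$ with $t_k+E_k\ge\max_l(t_l+E_l)-1/\lambda$ is at most $\exp(1)$.*

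*Proof.* Condition on all $E_l$ with $l\ne k$, and put $w=\max_{l\ne k}(t_l+E_l)-t_k$. Then $\mathbb P(E_k\ge w-1/\lambda)\le\exp(1)\,\mathbb P(E_k>w)$. The last event says that $k$ is the unique maximizer. These events are disjoint, so summation over $k$ proves the claim. □

*Proof of Theorem 3. Size of the list.* We have $\Lambda\ge2$ and $r\le CR$. Each of $\lambda$, $r$, $1/\zeta$, $\log K$, $\log M$ and $\log D$ is at most $\Lambda^C$. The left side of the inequality in (4) is thus at most $\Lambda^C\tau^2(1+\log(1/\tau))\le\Lambda^C\tau$. It follows that
$$1/\tau\le\Lambda^C,\qquad m\le\Lambda^{CR},\qquad\log(1/\eta)\le\Lambda^C.$$
The number of guesses is at most
$$\big(K(1+2M/\eta)^{s+1}\big)^{140m}\le\exp(s\Lambda^{CR}).$$
Each guess is processed in a number of operations polynomial in $s$, $m$, $D$ and $d$. This proves the first assertion.

*Perturbation.* Fix $x$ and write $g_k=g_k(x,\cdot)$. For the analysis only, take independent exponential variables $E_k$ with rate $\lambda$, independent of (5), and set
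$$F=\big[\max_k(g_k+E_k)\big].$$
This function is $1$-Lipschitz and bounded by $1$ in absolute value. We describe five events, each of which fails with probability at most $0.02$.

(a) *All $E_k$ are at most $\sigma$.* The failure probability is at most $Ke^{-\lambda\sigma}=0.02$. On this event, $|F-[G(x,\cdot)]|\le\sigma$.

(b) *Each $g_k$ is nearly constant on each cluster.* Let $t_{ik}=\mathbb E(g_k(z_{i1})\mid a_i)$. The event is
$$|g_k(z_{ij})-t_{ik}|\le\frac1{2\lambda}\qquad\text{for all } i,j,k.$$
Given $a_i$, the value $g_k(z_{ij})$ is a $\tau$-Lipschitz function of $b_{ij}$. By (11) and (4), the failure probability is at most $2KmD\exp(-1/(8\lambda^2\tau^2))\le0.02$.

(c) *Few inequalities are nearly maximal.* Let
$$\mathcal K_i=\{k:\ t_{ik}+E_k\ge\max_l(t_{il}+E_l)-1/\lambda\},\qquad\mathcal K=\bigcup_i\mathcal K_i.$$
The event is $|\mathcal K|\le140m$. Lemma 4 gives $\mathbb E|\mathcal K|\le m\exp(1)$, and Markov's inequality applies.

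(d) *Exact labels give an accurate polynomial.* Let $y^*_{ij}=F(z_{ij})$, and let $T_rF$ be the part of $TF$ of degree at most $r$. The event is $\|\pi_{y^*}-T_rF\|_2\le\zeta$.

To bound its probability, condition on the variables $E_k$ and put
$$Y_{i\alpha}=\frac1D\sum_jF(z_{ij})H_\alpha(b_{ij}),\qquad c_\alpha(a_i)=\mathbb E(Y_{i\alpha}\mid a_i).$$
By (12), $\mathbb EY_{i\alpha}=\tau^{|\alpha|}\hat F(\alpha)$. Hence $\mathbb E\pi_{y^*}=T_rF$.

The numbers $c_\alpha(a_i)$ are the Hermite coefficients of the function $b\mapsto F(\sqrt{1-\tau^2}a_i+\tau b)$. Bessel's inequality gives $\sum_\alpha c_\alpha(a_i)^2\le1$. Given $a_i$, the $D$ terms of $Y_{i\alpha}$ are independent with second moments at most $1$, so $\operatorname{Var}(Y_{i\alpha}\mid a_i)\le1/D$. Summing over the $D$ indices $\alpha$, we obtain a bound that does not depend on $d$:
$$\sum_{|\alpha|\le r}\mathbb EY_{i\alpha}^2\le2.$$
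The clusters are independent. Therefore
$$\mathbb E\|\pi_{y^*}-T_rF\|_2^2\le\frac{2\tau^{-2r}}m\le0.02\,\zeta^2,$$
and Markov's inequality applies.

(e) *Small errors in the labels are harmless.* The event is
$$\frac1{mD}\sum_{i,j}\Big(\sum_{|\alpha|\le r}H_\alpha(b_{ij})^2\Big)^{1/2}\le50\sqrt D.$$
The left side has mean at most $\sqrt D$, so Markov's inequality applies. On this event, (6) and the triangle inequality show that every $y$ with $\|y-y^*\|_\infty\le\eta$ satisfies
$$\|\pi_y-\pi_{y^*}\|_2\le50\sqrt D\,\tau^{-r}\eta=\zeta.$$

*The correct guess.* Suppose that all five events occur. By (b), any index maximizing $g_k(z_{ij})+E_k$ belongs to $\mathcal K_i$. Thus
$$y^*_{ij}=\Big[\max_{k\in\mathcal K}\big(g_k(z_{ij})+E_k\big)\Big]\qquad\text{for all } i,j.$$
For each $k\in\mathcal K$, round $x_{J_k}$ and $E_k$ down to the grids of Section 3.1. By (a) and (c), the resulting triples form a guess after repeating some of them. Its labels $y$ satisfy $\|y-y^*\|_\infty\le\eta$.

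Moreover, $\|TF-T_rF\|_2\le(\cos\theta)^r\le e^{-r\theta^2/2}\le\zeta$. Together with (d) and (e), this gives $\|\pi_y-TF\|_2\le3\zeta$, so
$$\mathbb P(|\pi_y-TF|>\sigma/2)\le36\zeta^2/\sigma^2<\beta/2.$$
Lemma 3 and (a) now show that $\pi_y$ has the required property. The list does not depend on the variables $E_k$. Hence it contains such a polynomial with probability at least $0.9$ over (5) alone. □

## B Proofs of the lower bounds

The parameters of Section 3 are not used here, and some letters receive new meanings. Put $B=10^5$. Fix a rational $q$ with
$$1.02\,\varepsilon\le\mathbb P(\xi_0\ge q)\le1.03\,\varepsilon.$$

We start from the following form of the hardness of norm maximization over polytopes; compare [7].

**Lemma 5.** *There are an absolute constant $a$ and a polynomial-time map from 3-SAT formulas to rational polytopes $P\subset[0,a/\sqrt{n_0}]^{n_0}$, given by inequalities, with these properties. The dimension $n_0$ is at least the length of the formula. If the formula is satisfiable, some $\bar x\in P$ has $|\bar x|=1$. Otherwise all $x\in P$ have $|x|\le1/B$.*

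*Proof.* By the PCP theorem and parallel repetition [4, 26], there is a constant $a$ such that a formula can be transformed in polynomial time into a bipartite graph with a relation $R_e\subset\{1,\dots,a\}^2$ on each edge $e\in E$, with the following property. If the formula is satisfiable, some labeling of the vertices satisfies all relations. Otherwise every labeling satisfies at most a fraction $B^{-2}$ of them. By copying all edges equally often, we make $|E|$ a perfect square that is at least the length of the formula.

Consider all families of probability distributions $\mu_e$ on $\{1,\dots,a\}^2$, supported on $R_e$, whose marginals agree at every vertex. Let $P$ consist of the vectors $x=(\mu_e)_e/\sqrt{|E|}$, so that $n_0=a^2|E|$. A satisfying labeling gives a point of norm $1$.

Conversely, take $x\in P$ and label the vertices independently according to their marginals $\mu_v$. An edge $e=(v,w)$ is satisfied with probability
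$$\sum_{(i,j)\in R_e}\mu_v(i)\mu_w(j)\ge\sum_{i,j}\mu_e(i,j)^2.$$
Hence some labeling satisfies a fraction at least $|x|^2$ of the relations. □

The idea of the next proof is to store $x$ in the coefficients of a polynomial of degree $r$ in only about $rn_0^{1/r}$ variables. With random signs, this polynomial is close to an $O(\sqrt r)$-Lipschitz function. Such a function can be represented by the cones in (3).

*Proof of Theorem 2.* Put
$$r=\lfloor1/(40B\delta)\rfloor^2,\qquad L=2B\sqrt r,$$
so that $\delta\le1/(20L)$. If $c$ is small enough, then $r^{-1/2}\le\varepsilon/100$ and $r$ exceeds any prescribed absolute constant. All asymptotic notation below refers to $n_0\to\infty$ with $r$ fixed.

*Construction.* Let $m=\lceil n_0^{1/r}\rceil$. Pad the points of $P$ with zeros and index their coordinates by $i\in\{1,\dots,m\}^r$. For large $n_0$, all $x\in P$ satisfy $x_i^2\le2a^2m^{-r}$. Choose independent uniform signs $\omega_i$. For $z=(z^1,\dots,z^r)\in(\mathbb R^m)^r$ define
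$$Q_x(z)=\sum_i\omega_ix_i\,z^1_{i_1}\cdots z^r_{i_r}.$$

Let $\ell=rm$, and let $\xi'$ be standard Gaussian in $\mathbb R^\ell$. Obtain $Z$ from $\xi'$ by clipping each coordinate to $[-\ell,\ell]$ and rounding it towards zero to a multiple of $1/\ell$. Then $Z$ takes values in a grid $\mathcal Z$ of $K=(2\ell^2+1)^\ell$ points, and
$$\mathbb P\big(|Z-\xi'|\le0.1/L\big)=1-o(1).\tag{13}$$
The coordinates of $Z$ are independent and symmetric. Their second moments are at most $1$ and tend to $1$, and their fourth moments are at most $3$. Distinct multilinear monomials in $Z$ are orthogonal. For every choice of signs, we therefore have
$$\mathbb EQ_x(Z)^2\le|x|^2,\qquad\mathbb E|\nabla Q_x(Z)|^2\le r|x|^2.\tag{14}$$

Compute rational weights with $\mathbb P(Z=z)\le w_z\le2\,\mathbb P(Z=z)$. The decision set consists of the pairs $(x,u)$ with
$$x\in P,\qquad u\in[-B,B]^{\mathcal Z},\qquad\sum_zw_z|u_z-Q_x(z)|\le10/B.\tag{15}$$
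For each $z\in\mathcal Z$ there is one random inequality, given by
$$g_z(u,\xi)=\frac12\Big(\frac{0.2-u_z}L-|\xi'-z|+\min\{\xi_0-q,0\}\Big).$$
Rescale $u$ to the unit cube, and introduce a variable in $[0,1]$ for each term of the sum in (15). Since $B/L\le1$, this gives an elementary instance.

*Unsatisfiable formulas.* Let $(x,u)$ satisfy (15). By (14) and Lemma 5, $\mathbb E|u_Z|\le11/B$. Hence $\mathbb P(u_Z\ge0.1)\le0.0011$. If $u_Z<0.1$, $|Z-\xi'|\le0.1/L$ and $\xi_0\ge q$, then $g_Z>0$. By (13) and independence, the probability of violation is at least $0.99\cdot1.02\,\varepsilon>\varepsilon$. Thus $v(0)=\infty$ for all choices of signs.

*Satisfiable formulas: two properties of the signs.* Let $\bar x$ be as in Lemma 5, and write $Q=Q_{\bar x}$. For fixed $z$, the value $Q(z)$ is a Rademacher sum with variance
$$V(z)=\sum_i\bar x_i^2(z^1_{i_1}\cdots z^r_{i_r})^2.$$
We have $\mathbb EV(Z)\to1$. Two terms of $V(Z)$ are independent unless their indices agree in some position. Consequently,
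$$\operatorname{Var}V(Z)\le3^r\cdot rm^{r-1}\cdot2a^2m^{-r}\to0,$$
and $V(Z)\ge0.64$ with probability $1-o(1)$.

A Rademacher sum with variance $V$ has fourth moment at most $3V^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt V/2$ with probability at least $3/32$. Hence $\mathbb E_\omega\mathbb P_Z(Q(Z)\ge0.4)\ge0.09$ for large $n_0$. With probability at least $0.04$ over the signs, we thus have
$$\mathbb P_Z\big(Q(Z)\ge0.4\big)\ge0.05.\tag{16}$$

Next, let $\|Q\|$ be the maximum of $|Q(y^1,\dots,y^r)|$ over unit vectors $y^j\in\mathbb R^m$. Each such value of $Q$ is a Rademacher sum with variance at most $2a^2m^{-r}$. The unit sphere has a $1/(2r)$-net of at most $(1+4r)^m$ points. By multilinearity, $\|Q\|$ is at most twice the maximum over $r$-tuples of net points. Hoeffding's inequality and a union bound give $\|Q\|=O(m^{(1-r)/2})$ with probability $1-o(1)$.

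On the convex set $\mathcal B=\{z:|z^j|\le2\sqrt m\text{ for all }j\}$, the operator norm of the Hessian then satisfies
$$\|\nabla^2Q(z)\|\le r(2\sqrt m)^{r-2}\|Q\|=O(m^{-1/2}).\tag{17}$$
Both (16) and (17) hold with probability at least $0.03$. Fix such signs.

*Satisfiable formulas: a decision with margin $\delta$.* Let
$$\mathcal T=\{z\in\mathcal Z\cap\mathcal B:\ |Q(z)|\le B,\ |\nabla Q(z)|\le B\sqrt r\}.$$
By (14), $\mathbb P(Z\notin\mathcal T)\le2/B^2+o(1)\le3/B^2$. The restriction of $Q$ to $\mathcal T$ is $L$-Lipschitz. For pairs at distance at least $1$ this follows from $|Q|\le B$. For closer pairs it follows from Taylor's formula and (17).

Extend this restriction to an $L$-Lipschitz function on $\mathcal Z$, and clip it to $[-B,B]$. Call the result $u$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E|u_Z-Q(Z)|\le\mathbb E\big((B+|Q(Z)|)\mathbf 1_{Z\notin\mathcal T}\big)\le\frac{3+\sqrt3}B\le\frac5B.$$
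So $(\bar x,u)$ satisfies (15).

Since $u$ is $L$-Lipschitz, the triangle inequality gives
$$2G\le\frac{0.2-u_Z}L+|Z-\xi'|.$$
Thus $G\le-1/(20L)\le-\delta$ whenever $u_Z\ge0.4$ and $|Z-\xi'|\le0.1/L$. By (13) and (16), this event has probability at least $0.04$, and it depends only on $\xi'$.

We also have $G\le-\delta$ whenever $\xi_0\le q-r^{-1/2}=q-2B/L$, because $|u_z|\le B$. By independence,
$$\mathbb P(G>-\delta)\le0.96\,(1.03\,\varepsilon+r^{-1/2})\le\varepsilon.$$
Hence $v(\delta)<\infty$.

*Running time.* For a formula of length $F$ we have $n_0\le F^{C_1}$, with an absolute constant $C_1$. The instance is constructed in time $K^{O(1)}$, so its length $N$ satisfies
$$\log N=O(m\log m)\le F^{C_1/r+o(1)}.$$
Choose $c$ so small that $2\le c/\delta^2\le r/(4C_1)$ for all $\delta\le c\varepsilon$.

Suppose that the gap problem could be solved within the time in the theorem. After reducing the error probability of that algorithm and trying a constant number of sign choices, we could decide satisfiability with bounded error in time $\exp(F^{1/4+o(1)})$. A formula with $t$ variables and no repeated clauses has $F\le t^{3+o(1)}$. The time would thus be $\exp(o(t))$, contrary to the hypothesis. □

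*Proof of Proposition 1.* Take $P$ from Lemma 5 and $L=\lceil\max\{a,100/\varepsilon\}\rceil$. Let $\bar\xi$ be a standard Gaussian vector in $\mathbb R^{n_0}$ with its coordinates clipped to $[-n_0,n_0]$. The clipping has an effect only with probability $o(1)$. For $x\in P$ use the single function
$$g(x,\xi)=\frac12\Big(\frac{0.2-x^\top\bar\xi}L+\min\{\xi_0-q,0\}\Big).$$
After $[0,a/\sqrt{n_0}]^{n_0}$ is rescaled to the unit cube, Assumption 1 holds with $M$ polynomial in $n_0$.

If the formula is unsatisfiable, Chebyshev's inequality shows that every $x\in P$ has
$$\mathbb P(g>0)\ge1.02\,\varepsilon(1-25/B^2)>\varepsilon.$$

If it is satisfiable, put $Y=\bar x^\top\bar\xi$. The event $g(\bar x,\xi)>-0.1/L$ requires both $Y<0.4$ and $\xi_0>q-(0.4-Y)/L$. Its probability is at most
$$1.03\,\varepsilon\,\Psi(0.4)+1/L+o(1)<\varepsilon.$$
Hence $v(\delta)<\infty$ for all $\delta\le0.1/L$. This range contains $(0,c\varepsilon]$ for a small absolute constant $c$. □
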